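\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{The Asymptotic Length of High-Demand PIR Codes and Unequal-Data-Demand Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an Unequal-Data-Demand (UDD) PIR code with demands $t_1\geq\cdots\geq t_k$, the $j$-th data symbol has $t_j$ disjoint recovery sets. For every fixed finite field, we determine the minimum length of such a code up to a factor $1+o(1)$ whenever $(\log t_1)/\sqrt{k}\to\infty$. The answer is an explicit Griesmer-type sum. It does not depend on the field, and it is the same for linear codes, nonlinear codes, and batch codes. In particular, for fixed $0<\alpha\leq 1$ and $k\to\infty$, the shortest $t$-PIR code with $t=2^{(\alpha+o(1))k}$ has length $(6/(2+\alpha)+o(1))t$. For linear codes with equal demands, the threshold at which the formula becomes valid is polynomially related to the length of the shortest linear three-query locally decodable code. We also show that the largest gap between the minimum length of a binary linear $t$-PIR code of dimension $k$ and the Griesmer bound has order $2^k(\log k)/k$.
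\end{abstract}

\section{Introduction}\label{Sint}

Suppose that $k$ data symbols are encoded into $n$ symbols from the same alphabet, each kept by its own server. The encoder is a \emph{$t$-PIR code} if each data symbol can be computed by each of $t$ disjoint groups of servers, called its \emph{recovery sets}. Fazeli, Vardy, and Yaakobi \cite{FVY15} introduced these codes to lower the storage cost of private information retrieval. They are a relaxation of the batch codes from \cite{IKOS04}. The basic problem is to find the smallest possible length $n$.

Hollmann, Pu\v{s}kin, and Riet \cite{HPR24} gave each data symbol its own demand $t_j$, where $t_1\geq\cdots\geq t_k$, and called the resulting codes Unequal-Data-Demand (UDD) PIR codes. They proved that a linear code of this kind over $\F_q$ obeys the Griesmer bound
\begin{equation}\label{Egries}
n\geq\sum_{j=1}^k\left\lceil\frac{t_j}{q^{j-1}}\right\rceil .
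\end{equation}
They also derived this bound from an Integer Linear Programming (ILP) problem that describes the shortest linear code with the corresponding unequal error protection. This leaves the question of what the minimum length actually is.

For equal demands, the leading term is known at the two ends of the range. When $t$ is small compared with $k$, the length is $(1+o(1))k$, and the interest lies in the redundancy, see, e.g., \cite{AY19,FVY15,RV16}. When $t$ is a multiple of $2^{k-1}$, repeated simplex codes of length $(2-2^{1-k})t$ are optimal among binary linear codes \cite{FVY15}. Kurz and Yaakobi \cite{KY21} settled the binary linear case for $k\leq5$. In between, codes of length $O(t)$ are closely related to locally decodable codes with a constant number of queries \cite{IKOS04,KT00}. As far as we know, the leading constant has not been determined for $t=2^{\alpha k}$ for any $\alpha\in(0,1)$.

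In this paper we find this constant, and we do so for arbitrary demands. Put $t_j=0$ for $j>k$. We show that if $q$ is fixed and $(\log t_1)/\sqrt k\to\infty$, then the minimum length is
\[
(1+o(1))\sum_{j\geq1}\frac{\max(t_j,\tau)}{2^{j-1}},
\qquad\text{where}\quad
\tau=\max_{1\leq m\leq k}\frac{3(t_1+\cdots+t_m)}{2m+\log_2t_1}.
\]
So (\ref{Egries}) needs two corrections: the base is $2$ for every field, and all demands have to be raised to the level $\tau$. For $k$ equal demands $t=2^{\alpha k}$ with $0<\alpha\leq1$, the sum equals $6t/(2+\alpha)$. Our lower bound holds for all encoders over all alphabets, while our construction is linear and even produces batch codes. Hence in this range, nonlinear PIR codes, as studied in \cite{HL22}, are asymptotically no shorter than linear ones.

The formula reflects the use of recovery sets of three sizes. Sets of size one matter only for the few most popular symbols. The total number of sets of size two is limited by an isoperimetric inequality, but they can be divided over the data symbols almost at will. Nearly all remaining positions can be arranged in recovery sets of size three.

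This last step works as soon as $t_1$ exceeds a suitable power of the length of a linear three-query locally decodable code. For even $q$, Efremenko's codes \cite{Efr12} therefore extend the formula to all $t_1\geq2^{k^\gamma}$, for any fixed $\gamma>0$ and $k\to\infty$. For linear codes with equal demands, we show that this threshold is correct up to the exponent. Below it we do not determine the length, but we relate the ratio $n/t$ to the lengths of locally decodable codes with more queries.

Section~\ref{Sdef} contains the definitions, and the main theorem is stated in Section~\ref{Smain}. The lower bound is proved in Sections~\ref{Spairs} and~\ref{Slow}, and the upper bound in Sections~\ref{Slp}--\ref{Sup}. Smaller demands are treated in Section~\ref{Ssmall}. In Section~\ref{Skkl} we determine the order of the largest additive error in (\ref{Egries}) for binary linear codes with equal demands. In Section~\ref{Sres} we give a binary counterexample to the residual construction asked for in the first open problem of \cite{HPR24}. Sections~\ref{Sopen} and~\ref{Scon} contain open problems and conclusions.

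We write $[n]=\{1,\ldots,n\}$ and $x_+=\max(x,0)$, and $e_j$ is the $j$-th unit vector. Logarithms have base $2$. The \emph{distance} between probability distributions $\pi$ and $\pi'$ is their total variation distance $\sum_v(\pi'(v)-\pi(v))_+$.

\section{UDD PIR codes, batch codes, and smooth codes}\label{Sdef}

A \emph{demand vector} is a vector $T=(t_1,\ldots,t_k)$ of integers with $t_1\geq\cdots\geq t_k\geq1$. An \emph{alphabet} is a finite set with at least two elements.

\begin{definition}
Let $\Sigma$ be an alphabet and let $\cE:\Sigma^k\to\Sigma^n$ be a map. A set $I\subseteq[n]$ is a \emph{recovery set for $j$} if $a_j$ is a function of the restriction of $\cE(a)$ to $I$. We call $\cE$ a \emph{$T$-PIR code} of length $n$ if each $j\in[k]$ has $t_j$ disjoint recovery sets.

We call $\cE$ a \emph{$T$-batch code} if for all nonnegative integers $b_1,\ldots,b_k$ with $\sum_jb_j/t_j\leq1$, one can choose $b_j$ recovery sets for each $j$ so that all chosen sets are disjoint.
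\end{definition}

A $T$-batch code is $T$-PIR, and for $T=(t,\ldots,t)$ we obtain the usual $t$-PIR and $t$-batch codes. A code over $\F_q$ is \emph{linear} if $\cE(a)=a^\top G$ for a $k\times n$ matrix $G$. In that case, $I$ is a recovery set for $j$ exactly when $e_j$ lies in the span of the columns indexed by $I$, see \cite{LS14}.

We let $P_q^*(T)$, $P_q(T)$, and $B_q(T)$ be the minimum lengths over $\F_q$ of an arbitrary $T$-PIR code, a linear $T$-PIR code, and a linear $T$-batch code. Thus
\[
P_q^*(T)\leq P_q(T)\leq B_q(T).
\]
For $k$ demands equal to $t$ we write $P_q(k,t)$, and so on.

\begin{example}\label{Xcube}\rm
For $i\in[k]$, let $Q_i\subseteq\F_q^k$ consist of the $2^i-1$ nonzero $0/1$-vectors with support in $[i]$. For $j\leq i$, the set $Q_i$ splits into $\{e_j\}$ and pairs with difference $e_j$. So, over any field, the columns $Q_i$ provide $2^{i-1}$ disjoint recovery sets of size at most two for each $j\leq i$.\hfill$\Box$
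\end{example}

We use locally decodable codes in the following combinatorial form, which goes back to Katz and Trevisan \cite{KT00}.

\begin{definition}
Let $r\geq2$ be an integer and let $0<\delta\leq1$. A $k\times N$ matrix over $\F_q$ is \emph{$(r,\delta)$-smooth} if each $j\in[k]$ has at least $\delta N$ disjoint recovery sets of size at most $r$. We let $N_r(k)$ be the least $N\geq2$ for which an $(r,1/(2r))$-smooth $k\times N$ matrix over $\F_q$ exists.
\end{definition}

The field is left out of this notation. Clearly $N_r(k)\geq k$, and $N_r(k)$ is finite by Example~\ref{Xcube}. By Lemma~\ref{Lamp} below, replacing $1/(2r)$ by a smaller positive constant changes $N_r(k)$ only polynomially.

\section{A Griesmer-type formula for the minimum length}\label{Smain}

\begin{definition}
For a demand vector $T$ and a real number $\ell\geq0$, let
\[
\tau_\ell(T)=\max_{1\leq m\leq k}\frac{3(t_1+\cdots+t_m)}{2m+\ell},
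\qquad
F_\ell(T)=\sum_{j\geq1}\frac{\max(t_j,\tau_\ell(T))}{2^{j-1}},
\]
where $t_j=0$ for $j>k$. For $\ell=\log t_1$, we just write $\tau(T)$ and $F(T)$.
\end{definition}

Since $\tau_\ell(T)\leq3t_1/2$, we have $t_1\leq F_\ell(T)\leq3t_1$. If $L>0$ and $0\leq\ell\leq L$, then $\tau_\ell(T)\geq\tau_L(T)\geq(\ell/L)\tau_\ell(T)$, and therefore
\begin{equation}\label{Esens}
F_\ell(T)-F_L(T)\leq2\bigl(\tau_\ell(T)-\tau_L(T)\bigr)\leq3t_1\,\frac{L-\ell}{L}.
\end{equation}
Our main result is the following. Its proof is completed in Section~\ref{Sup}.

\begin{theorem}\label{Tmain}
For every prime power $q$ and every $\eps>0$ there is a constant $C$ such that
\[
(1-\eps)F(T)\leq P_q^*(T)\leq P_q(T)\leq B_q(T)\leq(1+\eps)F(T)
\]
for all $k$ and all demand vectors $T=(t_1,\ldots,t_k)$ with $t_1\geq N_3(k)^C$. Here $\log N_3(k)=O(\sqrt k)$ for every fixed $q$, and $\log N_3(k)\leq\exp(O(\sqrt{\log k\log\log k}))$ for every fixed even $q$.
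\end{theorem}

Note that only the largest demand is subject to a condition.

\begin{corollary}\label{Cequal}
Fix $q$ and let $k\to\infty$. Suppose that $(\log t)/\sqrt k\to\infty$, or that $q$ is even and $\log t\geq k^\gamma$ for a fixed $\gamma>0$. Then each of $P_q^*(k,t)$, $P_q(k,t)$, and $B_q(k,t)$ equals
\[
(1+o(1))\,\frac{6t}{2+\min\bigl(1,(\log t)/k\bigr)}.
\]
\end{corollary}
\begin{proof}
Here $\tau(T)=3kt/(2k+\log t)$. If $\log t\leq k$, then $\tau(T)\geq t$ and $F(T)=2\tau(T)$. Otherwise $(2-2^{1-k})t\leq F(T)\leq2t$.
\end{proof}

In this range, the Griesmer bound (\ref{Egries}) equals $(1+o(1))qt/(q-1)$. By the Gilbert--Varshamov bound, so does the optimum of the ILP from \cite{HPR24}, which is the least length of a linear code with dimension $k$ and distance at least $t$. So these two bounds are asymptotically tight precisely when $q=2$ and $\log t\geq(1-o(1))k$.

\begin{example}\rm
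Let $t=2^{k/4}$ and fix $0<\beta\leq1$. Give one half of the data symbols demand $t$ and the other half demand $\lceil\beta t\rceil$. The maximum defining $\tau(T)$ is attained at $m=k/2$ or at $m=k$, and the minimum length is asymptotic to
\[
\max\left(\frac{12}{5},\frac{4(1+\beta)}{3}\right)t.
\]
The popular half alone already needs length about $12t/5$. So for $\beta\leq4/5$, the other half is served at asymptotically no cost. Encoding the halves separately would take length about $12(1+\beta)t/5$.\hfill$\Box$
\end{example}

\section{Recovery sets of size two}\label{Spairs}

For binary linear codes, disjoint recovery pairs are counted by the edge-isoperimetric inequality for the cube, see Goldreich, Karloff, Schulman, and Trevisan \cite{GKST06}. Bounds with weaker constants are known for linear codes over any field \cite{DS07} and for nonlinear codes over small alphabets \cite{KW04,WW05}. We need the sharp leading constant for arbitrary encoders. Our starting point, inequality (\ref{Edouble}) below, is the case of two queries in Sun and Jafar \cite[Lemma 1]{SJ20}. It is essential that data symbols and encoded symbols have the same alphabet.

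\begin{theorem}\label{Tpairs}
Let $\cE:\Sigma^k\to\Sigma^n$ be any map and let $m\in[k]$. For $j\in[m]$, let $\cM_j$ be a family of disjoint recovery sets of size two for $j$. Then
\[
\sum_{j=1}^m|\cM_j|\leq\frac n2\log(8mn).
\]
\end{theorem}
\begin{proof}
Let $a$ be uniform on $\Sigma^k$ and let $c=\cE(a)$. We measure entropy to the base $|\Sigma|$, and write $H_j$ for entropy conditioned on $a_1,\ldots,a_j$. For a position $x$, put $d_j(x)=1-H_j(c_x)$, so that
\[
0\leq d_0(x)\leq d_1(x)\leq\cdots\leq d_m(x)\leq1.
\]
Let $\{x,y\}\in\cM_j$. Since $(c_x,c_y)$ determines $a_j$, the chain rule gives
\begin{equation}\label{Echain}
H_j(c_x,c_y)=H_{j-1}(c_x,c_y)-1\leq1-d_{j-1}(x)-d_{j-1}(y).
\end{equation}
In particular,
\begin{equation}\label{Edouble}
\min\bigl(d_j(x),d_j(y)\bigr)\geq d_{j-1}(x)+d_{j-1}(y).
\end{equation}
Put $\eta=1/(2m)$. Call the pair $\{x,y\}\in\cM_j$ \emph{early} if $d_j(x),d_j(y)\leq\eta$, \emph{late} if $d_{j-1}(x),d_{j-1}(y)>\eta$, and \emph{crossing} otherwise. We count the three kinds separately.

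A crossing pair in $\cM_j$ contains a position $z$ with $d_{j-1}(z)\leq\eta<d_j(z)$. This is clear if $d_{j-1}(x),d_{j-1}(y)\leq\eta$, and it follows from (\ref{Edouble}) if exactly one of these two numbers exceeds $\eta$. Each $z$ has this property for at most one $j$. So there are at most $n$ crossing pairs.

Next, consider $\Phi_j=\sum_x\log\max(d_j(x),\eta)$. Every term is nondecreasing in $j$, and $\Phi_m-\Phi_0\leq n\log(2m)$. By (\ref{Edouble}), a late pair in $\cM_j$ satisfies $d_j(x)d_j(y)\geq4d_{j-1}(x)d_{j-1}(y)$, so it contributes at least $2$ to $\Phi_j-\Phi_{j-1}$. Hence there are at most $(n/2)\log(2m)$ late pairs.

Finally, if $\{x,y\}\in\cM_j$ is early, then (\ref{Echain}) gives
\begin{align}
H_j(c_y\mid c_x)&=H_j(c_x,c_y)-H_j(c_x)\leq\eta,\label{Eclose}\\
H_{j-1}(c_y\mid c_x)&=1+H_j(c_x,c_y)-H_{j-1}(c_x)\geq H_j(c_x)\geq1-\eta,\label{Efar}
\end{align}
and the same holds with $x$ and $y$ interchanged. Define $U_0(x)=\{x\}$. Let $U_j(x)=U_{j-1}(x)\cup U_{j-1}(y)$ if $x$ lies in an early pair $\{x,y\}\in\cM_j$, and let $U_j(x)=U_{j-1}(x)$ otherwise.

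We claim that each of these unions is disjoint. If not, then $x$ and $y$ are joined by a walk of at most $2(j-1)$ steps, each along an early pair from some $\cM_i$ with $i<j$. For a step from $u$ to $v$, we have $H_{j-1}(c_v\mid c_u)\leq H_i(c_v\mid c_u)\leq\eta$ by (\ref{Eclose}). The triangle inequality $H(Z\mid X)\leq H(Z\mid Y)+H(Y\mid X)$ now gives
\[
H_{j-1}(c_y\mid c_x)\leq2(j-1)\eta<1-\eta,
\]
which contradicts (\ref{Efar}) and proves the claim.

It follows that an early pair in $\cM_j$ satisfies $|U_j(x)||U_j(y)|\geq4|U_{j-1}(x)||U_{j-1}(y)|$. The sum $\sum_x\log|U_j(x)|$ starts at $0$ and never exceeds $n\log n$, so there are at most $(n/2)\log n$ early pairs. Adding the three counts proves the theorem.
\end{proof}

\section{The lower bound}\label{Slow}

Suppose that $\{x\}$ is a recovery set for $j$. Then $a_j=\phi(c_x)$ for a map $\phi:\Sigma\to\Sigma$ that is onto, hence bijective. So $c_x$ depends on $a_j$ only. We use this fact in both of the next lemmas.

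\begin{lemma}\label{Lsum}
A $T$-PIR code of length $n$ over any alphabet satisfies
\[
6(t_1+\cdots+t_m)\leq n\bigl(2m+\log(128mn)\bigr)\qquad(m\in[k]).
\]
\end{lemma}
\begin{proof}
Fix $t_j$ disjoint recovery sets for $j$. Suppose that $s_j$ of them have size one, and let $\cM_j$ consist of those of size two. The others have size at least three, so $3t_j\leq n+2s_j+|\cM_j|$. A single position recovers at most one data symbol, so $\sum_js_j\leq n$. Now sum over $j\in[m]$ and apply Theorem~\ref{Tpairs}.
\end{proof}

\begin{lemma}\label{Lhalf}
From a $T$-PIR code of length $n$ one obtains a $(t_2,\ldots,t_k)$-PIR code over the same alphabet whose length $n'$ satisfies $0\leq n'\leq n$ and $n\geq t_1+n'/2$. (For $k=1$, the new code has no data symbols.)
\end{lemma}
\begin{proof}
With $s_1$ as above, we have $n\geq2t_1-s_1$. Fix the value of $a_1$. The $s_1$ positions that each recover $a_1$ become constant, so they can be deleted from the code and from all recovery sets. This leaves $n'=n-s_1\leq2(n-t_1)$ positions.
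\end{proof}

\begin{theorem}\label{Tlow}
Let $L=\log t_1\geq3$. Every $T$-PIR code, over any alphabet, has length
\[
n\geq\left(1-\frac{22\log L}{L}\right)F(T).
\]
\end{theorem}
\begin{proof}
Since $F(T)\leq3t_1$, we may assume that $n\leq3t_1$. Write $\tau=\tau(T)$, and let $h$ be the number of $j$ with $t_j>\tau$. Applying Lemma~\ref{Lhalf} $h$ times, we find a $(t_{h+1},\ldots,t_k)$-PIR code of length $n'\leq3t_1$ such that
\[
n\geq\sum_{j=1}^h\frac{t_j}{2^{j-1}}+\frac{n'}{2^h}=F(T)-\frac{2\tau-n'}{2^h}.
\]
Let $m$ attain the maximum in the definition of $\tau$. Then
\[
2\tau(2m+L)=6(t_1+\cdots+t_m)\leq6ht_1+n'\bigl(2m+L+\log(384m)\bigr).
\]
Indeed, this is trivial if $m\leq h$, and otherwise it follows from Lemma~\ref{Lsum} for the first $m-h$ symbols of the new code. Consequently,
\[
F(T)-n\leq\frac{t_1}{2^h}\cdot\frac{6h+3\log384+3\log m}{2m+L}.
\]
We have $h/2^h\leq1/2$. We also have $(\log m)/(2m+L)\leq(\log L)/L$, since $(\log x)/x$ decreases for $x\geq3$. So the right-hand side is at most $t_1(29+3\log L)/L\leq22t_1(\log L)/L$. As $t_1\leq F(T)$, the theorem follows.
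\end{proof}

\section{Fractional PIR codes}\label{Slp}

We first construct codes in which the columns have real multiplicities. This is the linear relaxation of the exact integer program in \cite[Section IV]{KY21}, and is also known as a service rate model \cite{AJK21}.

\begin{definition}
A \emph{weighting} is a map $w:\F_q^k\to\mathbb{R}_{\geq0}$, and its \emph{size} is $|w|=\sum_vw(v)$. A \emph{recovery tuple for $j$} is a finite sequence of vectors whose span contains $e_j$. We say that $w$ \emph{serves $j$ at rate $\rho$} if there are finitely many recovery tuples $R$ for $j$ and numbers $y_R\geq0$ such that
\[
\sum_Ry_R\geq\rho\qquad\text{and}\qquad\sum_Ry_R\,m_R(v)\leq w(v)\quad(v\in\F_q^k).
\]
Here $m_R(v)$ counts the occurrences of $v$ in $R$. The service has \emph{locality $r$} if all these tuples have length at most $r$.
\end{definition}

Rates scale and add when weightings are scaled and added. A weighting with small support can be rounded at little cost.

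\begin{lemma}\label{Lround}
Suppose that $w$ serves each $j\in[k]$ at rate $t_j$ with locality $r$, and that the support of $w$ has at most $D$ elements. Then there is a linear $T$-batch code of length at most $|w|+2kD$ that uses only recovery sets of size at most $r$.
\end{lemma}
\begin{proof}
The support spans $\F_q^k$, so $k\leq D$. As columns, take $\lfloor w(v)\rfloor$ copies of each vector $v$, together with $2D$ spare copies of each unit vector.

Let $b_1,\ldots,b_k$ be nonnegative integers with $\sum_jb_j/t_j\leq1$. Scale the numbers $y_R$ belonging to $j$ so that their sum is $b_j$. The scaling factor is at most $b_j/t_j$, so we obtain a nonnegative solution of the system
\[
\sum_Ry_{j,R}=b_j\quad(j\in[k]),\qquad z_v+\sum_{j,R}y_{j,R}\,m_R(v)=w(v)\quad(w(v)>0),
\]
in which only tuples inside the support of $w$ occur. There are at most $2D$ equations, so some nonnegative solution has at most $2D$ nonzero entries. Round its entries $y_{j,R}$ down. The resulting tuples use each $v$ at most $\lfloor w(v)\rfloor$ times, so they give disjoint recovery sets. At most $2D$ requests remain, and these are served by the spare columns.
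\end{proof}

\begin{definition}
A probability distribution $\pi$ on $\F_q^k$ is \emph{$(r,\eta)$-balanced} if for each $j\in[k]$ there are jointly distributed random vectors $Y_1,\ldots,Y_r$ such that $Y_1+\cdots+Y_r=e_j$ and the distribution of each $Y_i$ is within distance $\eta$ of $\pi$.
\end{definition}

\begin{lemma}\label{Lserve}
An $(r,\eta)$-balanced distribution, regarded as a weighting, serves every $j$ at rate $(1-r\eta)/r$ with locality $r$.
\end{lemma}
\begin{proof}
Let $\pi_i$ be the distribution of $Y_i$. To each possible value $R=(v_1,\ldots,v_r)$ of $(Y_1,\ldots,Y_r)$, assign
\[
y_R=\frac1r\Pr[(Y_1,\ldots,Y_r)=R]\prod_{i=1}^r\min\left(1,\frac{\pi(v_i)}{\pi_i(v_i)}\right).
\]
For each $i$ and $v$, the sum of $y_R$ over the tuples with $v_i=v$ is at most $\pi(v)/r$. Moreover, $r\sum_Ry_R\geq1-\sum_i\sum_v(\pi_i(v)-\pi(v))_+\geq1-r\eta$.
\end{proof}

\section{Balanced distributions from smooth codes}\label{Sbal}

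Our first source of balanced distributions is the well-known rule for multiplying secrets under replicated sharing, as used for PIR schemes in \cite{BIK05}.

\begin{proposition}\label{Pexpl}
There is a $(3,0)$-balanced distribution on $\F_q^k$ whose support has at most $q^{4\lceil\sqrt k\rceil}$ elements.
\end{proposition}
\begin{proof}
Put $s=\lceil\sqrt k\rceil$. Deleting coordinates preserves balance, so we may assume that $k=s^2$ and regard the vectors as $s\times s$ matrices. Given $a,b\in[s]$, choose uniformly and independently two triples of vectors in $\F_q^s$ with $u_1+u_2+u_3=e_a$ and $v_1+v_2+v_3=e_b$. With indices modulo $3$, let
\[
Y_i=u_iv_i^\top+u_iv_{i+1}^\top+u_{i+1}v_i^\top.
\]
Then $Y_1+Y_2+Y_3=e_ae_b^\top$. Since $(u_i,u_{i+1},v_i,v_{i+1})$ is uniform on $\F_q^{4s}$, the distribution of $Y_i$ does not depend on $i$, $a$, or $b$.
\end{proof}

In a general smooth code, the small recovery sets for a symbol may cover only a small fraction of the positions. We repair this by hiding one recovery tuple among many tuples with sum zero. The idea of hiding one sample among many resembles privacy amplification by shuffling, see, e.g., \cite{BBGN19}.

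\begin{proposition}\label{Phide}
Suppose that an $(r,\delta)$-smooth $k\times N$ matrix over $\F_q$ exists, and let $M$ be a positive integer. Then there is an $(r,\eta)$-balanced distribution on $\F_q^k$ with $\eta=\sqrt{qr/(8\delta M)}$ whose support has at most $(qN)^M$ elements.
\end{proposition}
\begin{proof}
Let $g_1,\ldots,g_N$ be the columns. Let $W=\beta g_x$, where $\beta\in\F_q$ and $x\in[N]$ are uniform and independent. A \emph{dummy tuple} is a uniformly random ordering of the $r$ vectors $W,-W,0,\ldots,0$. Its entries sum to zero. They all have the same distribution $\pi_0$, which is supported on at most $qN$ vectors. If $n_v$ is the number of $x$ for which $v$ is a multiple of $g_x$, then $\pi_0(v)\geq2n_v/(rqN)$. We let $\pi$ be the distribution of the sum of $M$ independent samples from $\pi_0$.

Fix $j$ and a family of at least $\delta N$ disjoint recovery sets for $j$ of size at most $r$. Choose one of them uniformly, and write $e_j=Z_1+\cdots+Z_r$, where each $Z_i$ is a (possibly zero) multiple of a column in the chosen set. By disjointness,
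\[
\Pr[Z_i=v]\leq\frac{n_v}{\delta N}\leq K\pi_0(v),\qquad\text{where }K=\frac{qr}{2\delta}.
\]
So under $\pi_0$, the function $f_i(v)=\Pr[Z_i=v]/\pi_0(v)$ has mean $1$ and variance at most $K$.

Form an $M\times r$ array of vectors by placing $(Z_1,\ldots,Z_r)$ in a uniformly random row and independent dummy tuples in the other rows. Let $Y_i$ be the sum of column $i$ of this array. Then $Y_1+\cdots+Y_r=e_j$. With respect to the product distribution $\pi_0^M$, column $i$ has density $(f_i(z_1)+\cdots+f_i(z_M))/M$ at $(z_1,\ldots,z_M)$. By the Cauchy--Schwarz inequality, its distance from $\pi_0^M$ is
\[
\frac12\,\mathbb{E}\left|\frac{f_i(z_1)+\cdots+f_i(z_M)}{M}-1\right|\leq\frac12\sqrt{\frac KM}=\eta.
\]
Summing the entries cannot increase the distance, so the distribution of $Y_i$ is within distance $\eta$ of $\pi$.
\end{proof}

\begin{lemma}\label{Lamp}
Given $q$, $r$, $\delta$, and $\eps>0$, there are constants $C$ and $C'$ with the following property. Suppose that an $(r,\delta)$-smooth $k\times N$ matrix over $\F_q$ exists, where $N\geq2$. Then for every $t\geq N^C$ there is a linear $t$-batch code of dimension $k$ and length at most $(r+\eps)t$ with recovery sets of size at most $r$. Moreover, $N_r(k)\leq N^{C'}$.
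\end{lemma}
\begin{proof}
In Proposition~\ref{Phide}, choose $M$ so that $r\eta<1$ and $r/(1-r\eta)\leq r+\eps/2$. By Lemma~\ref{Lserve}, the weighting $rt\pi/(1-r\eta)$ serves each $j$ at rate $t$. Since $k\leq N$, the rounding in Lemma~\ref{Lround} costs at most $2N(qN)^M$. This is at most $\eps t/2$ if $C$ is large enough. For the last claim, take $\eps=1$ and $t=\lceil N^C\rceil$. The resulting matrix is $(r,1/(2r))$-smooth and has at most $(r+1)t$ columns.
\end{proof}

\begin{proposition}\label{PN3}
We have $N_3(k)\leq5kq^{4\lceil\sqrt k\rceil}$. For every fixed even $q$, we have $\log N_3(k)\leq\exp(O(\sqrt{\log k\log\log k}))$.
\end{proposition}
\begin{proof}
Let $\pi$ be as in Proposition~\ref{Pexpl}, and put $D=q^{4\lceil\sqrt k\rceil}$ and $t=kD$. Lemmas~\ref{Lserve} and~\ref{Lround}, applied to $3t\pi$, give a $t$-PIR code of length at most $5t$ with recovery sets of size at most three. This proves the first claim.

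Efremenko \cite{Efr12} constructed a linear code of dimension $k$ over $\F_{512}$, of length $N\leq\exp\exp(O(\sqrt{\log k\log\log k}))$, in which each data symbol is always recoverable from a random triple of positions, each of them uniformly distributed. The union of a maximal disjoint family of these triples meets every triple, so it has at least $N/3$ elements. Hence the generator matrix is $(3,1/9)$-smooth.

Replace each column $g$ by the $512$ binary columns $\Tr(\beta g)$, $\beta\in\F_{512}$, where the trace to $\F_2$ acts on each coordinate. Since $\Tr(1)=1$, a relation $e_j=\sum_i\beta_ig_i$ gives $e_j=\sum_i\Tr(\beta_ig_i)$. So the new matrix is $(3,1/4608)$-smooth over every field of characteristic two. Now apply Lemma~\ref{Lamp}.
\end{proof}

\section{The upper bound}\label{Sup}

\begin{theorem}\label{Tup}
Let $\pi$ be a $(3,\eta)$-balanced distribution on $\F_q^k$, with $\eta<1/3$, whose support has at most $D$ elements. Let $L=\log t_1\geq1$ and $\lambda=\log(12qk^2DL)$. If $\lambda\leq L$, then
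\[
B_q(T)\leq\frac{1+4\lambda/L}{1-3\eta}\,F(T),
\]
and recovery sets of size at most three suffice.
\end{theorem}
\begin{proof}
We first construct, for each $S\subseteq[k]$, a distribution $\pi_S$ that serves the symbols in $S$ by pairs and all others by triples. Let $x$ be a uniform $0/1$-vector with support in $S$, let $\beta$ be a uniform nonzero scalar, and let $Y$ have distribution $\pi$, all independently. Put $X=\beta x$, and let $\pi_S$ be the distribution of $X+Y$. Its support has at most $q2^{|S|}D$ elements.

Let $j\in S$, and let $x'$ arise from $x$ by interchanging the values $0$ and $1$ in coordinate $j$. The vectors $\beta x+Y$ and $\beta x'+Y$ both have distribution $\pi_S$, and they differ by $\pm\beta e_j$. Giving each such pair half its probability shows that $\pi_S$ serves $j$ at rate $1/2$.

There are also random vectors $X_1,X_2,X_3$ with sum zero, each distributed as $X$. For $q=2$, take $X_1$ and $X_2$ independent and put $X_3=X_1+X_2$. For $q>2$, take $X_i=\gamma_iX$, where $\gamma_1,\gamma_2,\gamma_3$ are nonzero scalars with sum zero. Adding this triple to an independent triple $(Y_1,Y_2,Y_3)$ belonging to $\pi$ shows that $\pi_S$ is again $(3,\eta)$-balanced. By Lemma~\ref{Lserve}, we conclude that $\pi_S$ serves each $j\in[k]$ with locality three at rate
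\begin{equation}\label{Erate}
(1-3\eta)\,\frac{2+1_S(j)}{6},
\end{equation}
where $1_S$ is the indicator function of $S$.

Next we mix these distributions. Put $\ell=\lceil L-\lambda\rceil$, so that $0\leq\ell\leq L$. Let $\sigma=\tau_\ell(T)$ and
\[
p_j=\min\bigl(1,(3t_j/\sigma-2)_+\bigr)\qquad(j\in[k]).
\]
The indices with $p_j>0$ form an initial segment $[m]$. So the definition of $\sigma$ gives
\[
\sum_jp_j\leq3(t_1+\cdots+t_m)/\sigma-2m\leq\ell.
\]
As $\ell$ is an integer, the vertices of the polytope $\{p\in[0,1]^k:\sum_jp_j\leq\ell\}$ are the vectors $1_S$ with $|S|\leq\ell$. By Carath\'eodory's theorem, $(p_1,\ldots,p_k)$ is a convex combination $\sum_S\theta_S1_S$ of at most $k+1$ of them. By (\ref{Erate}), the weighting
\[
w_1=\frac{2\sigma}{1-3\eta}\sum_S\theta_S\pi_S
\]
serves $j$ at rate $\sigma(2+p_j)/3\geq\min(t_j,\sigma)$.

It remains to serve the nonincreasing demands $u_j=(t_j-\sigma)_+$. If $u_j>0$, then $p_1=\cdots=p_j=1$. So $u_j=0$ for $j>\ell$. By Example~\ref{Xcube}, the weighting
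\[
w_2=\sum_{i=1}^k\frac{u_i-u_{i+1}}{2^{i-1}}\,1_{Q_i}
\]
serves $j$ at rate $\sum_{i\geq j}(u_i-u_{i+1})=u_j$. Its support has at most $2^\ell$ elements, and
\[
|w_2|=\sum_{i=1}^k(u_i-u_{i+1})(2-2^{1-i})=\sum_{j=1}^k\frac{u_j}{2^{j-1}}=F_\ell(T)-2\sigma.
\]

So $w_1+w_2$ serves each $j$ at rate $t_j$ with locality three. Its size is at most $F_\ell(T)/(1-3\eta)$, and its support has at most $3kq2^\ell D$ elements. The rounding in Lemma~\ref{Lround} therefore costs at most $6qk^2D2^\ell\leq t_1/L$. Using (\ref{Esens}), we obtain
\[
B_q(T)\leq\frac{F(T)+3t_1\lambda/L}{1-3\eta}+\frac{t_1}{L}.
\]
Since $t_1\leq F(T)$ and $\lambda\geq1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Put $N=N_3(k)$ and suppose that $L=\log t_1\geq C\log N$, where $C\geq3$. Then $L\geq C$, so Theorem~\ref{Tlow} gives the lower bound if $C$ is large enough.

For the upper bound, apply Proposition~\ref{Phide} with $r=3$ and $\delta=1/6$. Choose $M=M(q,\eps)$ so that $1-3\eta\geq(1+\eps)^{-1/2}$. In Theorem~\ref{Tup} we can take $D=(qN)^M$. Since $N\geq\max(k,2)$, we have $\lambda\leq C_1\log N+\log L$ for a constant $C_1=C_1(q,\eps)$. Hence $\lambda/L\leq(C_1+\log C)/C$. For large $C$ this gives $\lambda\leq L$ and $1+4\lambda/L\leq(1+\eps)^{1/2}$, as required. The estimates for $N_3(k)$ are those of Proposition~\ref{PN3}.
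\end{proof}

If $q$ is fixed and $t_1=2^{\Theta(k)}$, then Theorems~\ref{Tlow} and~\ref{Tup}, together with Proposition~\ref{Pexpl}, show that the relative error in the formula is $O(k^{-1/2})$.

\section{Smaller demands}\label{Ssmall}

For linear codes, the ratio of length to demand drops from at least about $r+1$ to at most about $r$ within a polynomial window around $N_r(k)$.

\begin{theorem}\label{Tstair}
For every prime power $q$, integer $r\geq2$, and $0<\eps<1$, there is a constant $C$ such that the following holds for all $k$.
\begin{enumerate}
\item[(i)] If $t\geq N_r(k)^C$, then $P_q(k,t)\leq B_q(k,t)\leq(r+\eps)t$.
\item[(ii)] If $2\leq t\leq N_r(k)^{1/C}$, then $P_q(k,t)\geq(r+1-\eps)t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is contained in Lemma~\ref{Lamp}. For (ii), suppose that a linear $t$-PIR code has length $n<(r+1-\eps)t$. If $t'$ of the $t$ disjoint recovery sets for some symbol have size at most $r$, then $n\geq t'+(r+1)(t-t')$. So $t'\geq\eps t/r$, and the generator matrix is $(r,\eps/(r^2+r))$-smooth. Since $2\leq n\leq t^{r+1}$, Lemma~\ref{Lamp} gives $N_r(k)\leq t^{(r+1)C'}$. This contradicts the assumption on $t$ if $C>(r+1)C'$.
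\end{proof}

Recall that $F(T)\leq3t_1$. So by part (ii) with $r=3$, the formula in Theorem~\ref{Tmain} fails for linear codes with equal demands $2\leq t\leq N_3(k)^{1/C}$, by a factor of at least $(4-\eps)/3$. In this sense, the condition in that theorem is optimal apart from the exponent.

\section{The error in the binary Griesmer bound}\label{Skkl}

Let $g(k,t)=\sum_{j=1}^k\lceil t/2^{j-1}\rceil$. For fixed $k$ and all sufficiently large $t$, there are binary linear codes with distance $t$ and length $g(k,t)$ \cite{BM73}. Kurz and Yaakobi \cite{KY21} observed that the analogue for PIR codes fails: for example, $P_2(4,t)=g(4,t)+1$ whenever $t\equiv4\pmod8$. We now show that the worst gap is exponential in $k$, and we find its order.

For $A\subseteq\F_2^k$, let $\mu(A)=|A|/2^k$. Let $I_j(A)$ be the fraction of the $2^{k-1}$ pairs $\{v,v+e_j\}$ that have exactly one element in $A$. Talagrand's strengthening \cite{Tal94} of the Kahn--Kalai--Linial theorem \cite{KKL88} states that, for an absolute constant $K$,
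\begin{equation}\label{Etal}
\mu(A)(1-\mu(A))\leq K\sum_{j:\,I_j(A)>0}\frac{I_j(A)}{\log(2/I_j(A))}.
\end{equation}
The matching construction below uses the tribes sets of Ben-Or and Linial \cite{BL85}.

\begin{theorem}\label{Tkkl}
There are constants $c_1,c_2>0$ such that for all sufficiently large $k$,
\begin{align*}
P_2(k,t)-g(k,t)&\geq c_12^k(\log k)/k&&\text{for every odd multiple $t$ of $2^{k-2}$},\\
P_2(k,t)-g(k,t)&\leq c_22^k(\log k)/k&&\text{for every $t\geq1$}.
\end{align*}
\end{theorem}
\begin{proof}
Let $t$ be an odd multiple of $2^{k-2}$, and take a binary $t$-PIR matrix with $n=P_2(k,t)$ columns. No column is zero. For $v\neq0$, let $f(v)$ be the number of columns equal to $v$, and put $f(0)=2t-n$. Then $f$ is integer-valued, while its mean $2^{1-k}t$ is half an odd integer. Let
\[
\Delta=2^{1-k}t-f(0)=n-g(k,t)+\tfrac12.
\]

Fix $j$. Deleting row $j$ and the columns equal to $e_j$ leaves a $t$-PIR matrix with $k-1$ rows. By (\ref{Egries}), we have $n-f(e_j)\geq(2-2^{2-k})t$, that is, $f(e_j)-f(0)\leq2\Delta$.

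Take $t$ disjoint minimal recovery sets for $j$. Suppose that $s$ of them have size one and $p$ have size two, and let $u=n-s-2p$. From $u\geq3(t-s-p)$ we get $u\leq3(s-f(0))$. As $s\leq f(e_j)$, it follows that
\[
0\leq u\leq3(f(e_j)-f(0))\leq6\Delta.
\]
Each of the $p$ pairs consists of columns $v$ and $v+e_j$. Hence
\begin{equation}\label{Evar}
\sum_{\{v,v+e_j\}}|f(v)-f(v+e_j)|\leq u+f(e_j)-f(0)\leq8\Delta.
\end{equation}

Let $\kappa$ be an integer median of $f$. Let $A$ run through the sets $\{f\geq\kappa+i\}$ and $\{f\leq\kappa-i\}$ for $i=1,2,\ldots$. Each has $\mu(A)\leq1/2$. The sum $\sum_A\mu(A)$ is the mean of $|f-\kappa|$, so it is at least $1/2$. By (\ref{Evar}), we have $\sum_AI_j(A)\leq\delta$ for every $j$, where $\delta=16\Delta/2^k$. If $\delta\leq k^{-1/2}$, then summing (\ref{Etal}) over all $A$ gives
\[
\frac14\leq\frac{Kk\delta}{\log(2/\delta)}\leq\frac{2Kk\delta}{\log k}.
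\]
So $\delta=\Omega((\log k)/k)$ in any case, which proves the lower bound.

For the upper bound, let $h$ be the largest integer with $h(2^h+1)\leq k$. Then $2^{-h}=O((\log k)/k)$. Choose $2^h+1$ disjoint blocks of $h$ coordinates. Let $A_i$ consist of the vectors that are all-one on at least one of the first $i$ blocks. Then $|A_i|=2^k(1-(1-2^{-h})^i)$, so $|A_i|-|A_{i-1}|\leq2^{k-h}$ and $|A_{2^h}|\geq2^{k-1}$.

For each $j$, at least $i-1$ of the first $i$ blocks avoid $j$. So $A_i$ has a subset of size $|A_{i-1}|$ that is closed under adding $e_j$, and the columns $A_i$ generate a $(|A_{i-1}|/2)$-PIR code. Taking the least $i$ with $|A_{i-1}|\geq2t$ shows that
\[
P_2(k,t)\leq2t+2^{k-h+1}\qquad(1\leq t\leq2^{k-2}).
\]
Write an arbitrary $t$ as $b2^{k-1}+t'+t''$ with integers $b\geq0$ and $0\leq t',t''\leq2^{k-2}$. Take $b$ copies of $Q_k$ together with the above codes for $t'$ and $t''$, omitting a code if its demand is zero. The total length is at most $2t-b+2^{k-h+2}\leq g(k,t)+1+2^{k-h+2}$.
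\end{proof}

\section{Residual codes}\label{Sres}

The first open problem in \cite{HPR24} asks whether a linear $q$-ary $T$-PIR code of length $n$ always yields a code of length $n-t_1$ with demands $\lceil t_2/q\rceil,\ldots,\lceil t_k/q\rceil$. Such a residual code, if again linear, would give an inductive proof of (\ref{Egries}). In our lower bound, Lemma~\ref{Lhalf} takes its place. The residual construction itself does not exist in general.

\begin{proposition}
There is a binary linear $(145,5,\ldots,5)$-PIR code of dimension $126$ and length $285$, but there is no binary linear $3$-PIR code of dimension $125$ and length $285-145=140$.
\end{proposition}
\begin{proof}
Index $125$ data symbols by the grid $[5]^3$. Let $G_0$ have as columns the $125$ unit vectors and the indicator vectors of the $15$ planes obtained by fixing one coordinate. The symbol at a point $z$ is recovered by the column of any plane through $z$ together with the unit vectors of the other points of that plane. A point other than $z$ lies in at most two of these three planes. Together with the two copies of $e_z$, this shows that $(G_0\mid G_0)$ is $5$-PIR.

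Now consider
\[
G=\begin{pmatrix}0\cdots0&1\cdots1&1\,1\,1\,1\,1\\G_0&G_0&0\end{pmatrix}.
\]
The first symbol is recovered by each of the $140$ pairs of corresponding columns and by each of the last five columns. Every other symbol keeps its five recovery sets, once we add a different one of the last five columns to each of them.

On the other hand, Rao and Vardy \cite[Theorem 3]{RV16} proved that a binary linear $3$-PIR code of dimension $k$ and length $k+\rho$ satisfies $\rho(\rho-1)\geq2k$. This fails for $k=125$ and $\rho=15$.
\end{proof}

\section{Open problems}\label{Sopen}

1. How fast does $N_3(k)$ grow, in particular for odd $q$? By Theorem~\ref{Tstair}, this well-known problem is equivalent, up to polynomial changes, to finding the smallest equal demands for which our formula describes linear codes. See \cite{PSM26} for recent progress on short locally decodable codes, which we have not used here.

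2. Theorem~\ref{Tlow} holds for every alphabet, but our construction needs a field. Does the formula $6t/(2+\alpha)$ also hold for an alphabet with six letters?

3. Does the lower bound in Theorem~\ref{Tkkl} extend to nonlinear binary codes?

\section{Conclusions}\label{Scon}

Over a fixed finite field, we have determined the asymptotic minimum length of UDD PIR codes whose largest demand is superpolynomial in the length of the shortest linear three-query locally decodable code. The answer is the binary Griesmer sum with all demands raised to a level $\tau$ that is set by an isoperimetric inequality. In this range, larger fields and nonlinear encoders do not improve the leading term, and the batch property comes at asymptotically no cost. For binary linear codes with equal demands, we have also found the order of the largest error in the Griesmer bound. Finally, we have shown that binary linear UDD PIR codes need not have linear residual codes.

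\begin{thebibliography}{99}

\bibitem{AJK21}
M.~Akta\c{s}, G.~Joshi, S.~Kadhe, F.~Kazemi, E.~Soljanin.
\newblock Service rate region: a new aspect of coded distributed system design.
\newblock {\em IEEE Trans.\ Inform.\ Theory}, 67:7940--7963, 2021

\bibitem{AY19}
H.~Asi, E.~Yaakobi.
\newblock Nearly optimal constructions of PIR and batch codes.
\newblock {\em IEEE Trans.\ Inform.\ Theory}, 65:947--964, 2019

\bibitem{BBGN19}
B.~Balle, J.~Bell, A.~Gasc\'on, K.~Nissim.
\newblock The privacy blanket of the shuffle model.
\newblock In: Proc.\ CRYPTO, 2019

\bibitem{BM73}
L.D.~Baumert, R.J.~McEliece.
\newblock A note on the Griesmer bound.
\newblock {\em IEEE Trans.\ Inform.\ Theory}, 19:134--135, 1973

\bibitem{BIK05}
A.~Beimel, Y.~Ishai, E.~Kushilevitz.
\newblock General constructions for information-theoretic private information retrieval.
\newblock {\em J.\ Comput.\ System Sci.}, 71:213--247, 2005

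\bibitem{BL85}
M.~Ben-Or, N.~Linial.
\newblock Collective coin flipping, robust voting schemes and minima of Banzhaf values.
\newblock In: Proc.\ 26th FOCS, 408--416, 1985

\bibitem{DS07}
Z.~Dvir, A.~Shpilka.
\newblock Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits.
\newblock {\em SIAM J.\ Comput.}, 36:1404--1434, 2007

\bibitem{Efr12}
K.~Efremenko.
\newblock 3-query locally decodable codes of subexponential length.
\newblock {\em SIAM J.\ Comput.}, 41:1694--1703, 2012

\bibitem{FVY15}
A.~Fazeli, A.~Vardy, E.~Yaakobi.
\newblock PIR with low storage overhead: coding instead of replication.
\newblock arXiv:1505.06241, 2015

\bibitem{GKST06}
O.~Goldreich, H.~Karloff, L.J.~Schulman, L.~Trevisan.
\newblock Lower bounds for linear locally decodable codes and private information retrieval.
\newblock {\em Comput.\ Complexity}, 15:263--296, 2006

\bibitem{HL22}
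H.D.L.~Hollmann, U.~Luha\"a\"ar.
\newblock Optimal possibly nonlinear 3-PIR codes of small size.
\newblock arXiv:2208.14552, 2022

\bibitem{HPR24}
H.D.L.~Hollmann, M.~Pu\v{s}kin, A.-E.~Riet.
\newblock PIR codes, unequal-data-demand codes, and the Griesmer bound.
\newblock arXiv:2407.18124, 2024

\bibitem{IKOS04}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, A.~Sahai.
\newblock Batch codes and their applications.
\newblock In: Proc.\ 36th STOC, 262--271, 2004

\bibitem{KKL88}
J.~Kahn, G.~Kalai, N.~Linial.
\newblock The influence of variables on Boolean functions.
\newblock In: Proc.\ 29th FOCS, 68--80, 1988

\bibitem{KT00}
J.~Katz, L.~Trevisan.
\newblock On the efficiency of local decoding procedures for error-correcting codes.
\newblock In: Proc.\ 32nd STOC, 80--86, 2000

\bibitem{KW04}
I.~Kerenidis, R.~de~Wolf.
\newblock Exponential lower bound for 2-query locally decodable codes via a quantum argument.
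\newblock {\em J.\ Comput.\ System Sci.}, 69:395--420, 2004

\bibitem{KY21}
S.~Kurz, E.~Yaakobi.
\newblock PIR codes with short block length.
\newblock {\em Des.\ Codes Cryptogr.}, 89:559--587, 2021; arXiv:2001.03433

\bibitem{LS14}
H.~Lipmaa, V.~Skachek.
\newblock Linear batch codes.
\newblock In: {\em Coding Theory and Applications}, 245--253. Springer, 2015

\bibitem{PSM26}
Quasipolynomial-size private simultaneous messages, improved PIR and LDC.
\newblock Preprint, arXiv:2612.15483, 2026

\bibitem{RV16}
S.~Rao, A.~Vardy.
\newblock Lower bound on the redundancy of PIR codes.
\newblock arXiv:1605.01869, 2016

\bibitem{SJ20}
H.~Sun, S.A.~Jafar.
\newblock On the capacity of locally decodable codes.
\newblock arXiv:1812.05566, 2018

\bibitem{Tal94}
M.~Talagrand.
\newblock On Russo's approximate zero-one law.
\newblock {\em Ann.\ Probab.}, 22:1576--1587, 1994

\bibitem{WW05}
S.~Wehner, R.~de~Wolf.
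\newblock Improved lower bounds for locally decodable codes and private information retrieval.
\newblock In: Proc.\ 32nd ICALP, 2005; arXiv:quant-ph/0403140

\end{thebibliography}
\end{document}
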